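\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\X}{\mathcal{X}_\varphi}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Gaussian width and $\varphi$-sub-Gaussian measurements]{On the Gaussian width and the number of $\varphi$-sub-Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60E15; 60F05; 60G50; 94A12}
\keywords{$\varphi$-sub-Gaussian distribution; Convex signal recovery; Gaussian width; Convex order; High-dimensional central limit theorem.}

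\begin{abstract}
Convex programming recovers a signal in $\R^n$ from about $w^2$ sub-Gaussian measurements, where $w$ is the Gaussian width of the descent cone. We determine, up to a power of $\log n$, what replaces $w^2$ in the worst case when the measurement vectors are i.i.d., isotropic and only $\varphi$-sub-Gaussian. Their coordinates may be dependent. Let $4\le w\le\sqrt n$ and $n_\varphi=\max_{1\le u\le\sqrt n}u^2/\varphi^*(u)$. Then $C(w^2+w\sqrt{n_\varphi}\log^{19}n)$ measurements suffice for every descent cone of width at most $w$. If the class allows Gaussian tails, there are a law and a norm for which $c(w^2+w\sqrt{n_\varphi})$ measurements fail. For sub-exponential measurements the second term has order $wn^{1/4}$. The upper bound follows from a central limit theorem that holds in all norms simultaneously once the sample size exceeds $n_\varphi$ by a power of $\log n$.
\end{abstract}

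\maketitle

\section{Introduction}

Let $X_1,\dots,X_m$ be independent copies of a centered random vector $X$ in $\R^n$, and let $\Phi$ be the matrix with these rows. To recover a signal $x^*$ from $y=\Phi x^*+e$, where $|e|\le\eta$, one chooses a convex function $f$ and solves
\begin{equation}\label{program}
\text{minimize } f(x)\quad\text{subject to}\quad|\Phi x-y|\le\eta .
\end{equation}
We study how large $m$ has to be. For Gaussian $X$ this is known from the work of Gordon \cite{Gor}, Chandrasekaran et al.\ \cite{CRPW} and Amelunxen et al.\ \cite{ALMT}. The condition is
\begin{equation}\label{law}
m\gtrsim w^2,
\end{equation}
where $w$ is the Gaussian width of the descent cone of $f$ at $x^*$. By Talagrand's majorizing measure theorem \cite{Tal}, condition (\ref{law}) is also sufficient for isotropic sub-Gaussian $X$; see \cite{MPT,Tro}. Oymak and Tropp \cite{OT} proved universality results for matrices with independent entries.

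Much less is known when the tails are heavier and the coordinates of $X$ are dependent. Banerjee, Chen and Sivakumar \cite{BCS} asked whether the Gaussian width governs heavy-tailed designs. Fu et al.\ \cite{FXZT} and Zhao \cite{Zhao} showed that a small-ball condition is not enough, and \cite{FXZT} asks what further structure restores (\ref{law}). Sub-exponential designs were treated in \cite{SBR,GK} through larger complexity parameters. Our starting point is the paper of Chen, Li, Liu and Wang \cite{CLLW}. They consider $\varphi$-sub-Gaussian measurements, whose tails range from Gaussian to nearly exponential, and bound the recovery error by a distribution-dependent chaining functional $\gamma_{\varphi,p}$. They leave open how many measurements are really needed.

We answer this question in terms of $w$ and $n$, up to logarithms. Put
$$n_\varphi=\max_{1\le u\le\sqrt n}\frac{u^2}{\varphi^*(u)}.$$
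Let $m_\varphi(n,w)$ be the least $m$ for which (\ref{program}) with $\eta=0$ recovers $x^*$ with probability at least $1/2$, for every isotropic $X$ with $\varphi$-sub-Gaussian norm at most $\kappa$ and every pair $(f,x^*)$ whose descent cone has width at most $w$. Suppose that $\sup_{u\ge1}\varphi^*(u)/u^2<\infty$, that $\kappa\ge\kappa_0(\varphi)$, and that $4\le w\le\sqrt n$. Theorems \ref{upper} and \ref{lower} give
\begin{equation}\label{main}
c\left(w^2+w\sqrt{n_\varphi}\right)\le m_\varphi(n,w)\le C\left(w^2+w\sqrt{n_\varphi}\,\log^{19}n\right),
\end{equation}
with constants depending only on $\varphi$ and $\kappa$. Thus the Gaussian order $w^2$ suffices for every cone with $w^2\ge n_\varphi\log^{38}n$, and it can fail when $w^2$ is much smaller than $n_\varphi$. For sub-exponential measurements this transition occurs at $w^2\approx\sqrt n$, up to logarithms.

The upper bound is a consequence of a statement about the sum $S_m=X_1+\dots+X_m$. Let $X$ be isotropic with $\varphi$-sub-Gaussian norm at most $\kappa$, and let $m\ge Cn_\varphi\log^{37}(8nm)$. We couple $S_m$ with a standard Gaussian vector $G$ so that, for every norm,
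\begin{equation}\label{clt}
\E\left\|\frac{S_m}{\sqrt m}-G\right\|\le C\left(\frac{n_\varphi\log^{37}(8nm)}{m}\right)^{1/8}\E\|G\|.
\end{equation}
Here again $C=C(\varphi,\kappa)$. Since $n_\varphi=O(\sqrt n)$, the sample may be far smaller than the dimension. Such approximations were known for the maximum norm \cite{CCK}. For the Euclidean norm and general bounded isotropic vectors, the bounds of Zhai \cite{Zhai} and of Eldan, Mikulincer and Zhai \cite{EMZ} need $m>n$.

After truncation, $X$ is sub-Gaussian with constant about $\sqrt{n_\varphi}$. Generic chaining then bounds $\E\|S_m\|$ by about $\sqrt{mn_\varphi}\,\E\|G\|$, which leads to $n_\varphi w^2$ measurements. Our main step, Proposition \ref{additive}, replaces this product by the sum $\sqrt m+\sqrt{n_\varphi}$, up to logarithms. Its proof writes all $m$ summands into a single Gaussian vector by composing random contractions. It builds on van Handel's comparison theorem \cite{vH}, a log-concave coupling of Hua, Song and Tudose \cite{HST}, Caffarelli's theorem \cite{Caf}, and a linearization device of M\'ela and Pisier \cite{Mela,Pis}.

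The notation $a\lesssim b$ means $a\le Cb$ with $C$ universal, and $\lesssim_\varphi$ allows $C$ to depend on $\varphi$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary seminorm, and $\preceq$ for the positive semidefinite order. Throughout, $n\ge2$, and $G$ is a standard Gaussian vector with law $\gamma$. Section 2 collects facts on $\varphi$-sub-Gaussian vectors. Section 3 introduces two comparison functionals. Section 4 proves (\ref{clt}), and Section 5 proves (\ref{main}). Section 6 discusses what remains open.

\section{$\varphi$-sub-Gaussian random vectors}

Let $\varphi$ be an Orlicz $N$-function. That is, $\varphi$ is even, convex and positive away from $0$, and $\varphi(x)/x$ tends to $0$ at $0$ and to $\infty$ at $\infty$. We assume the $Q$-condition $\liminf_{x\to0}\varphi(x)/x^2>0$; see \cite{BK}. The convex conjugate of $\varphi$ is denoted by $\varphi^*$. For a centered random vector, the $\varphi$-sub-Gaussian norm is
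$$\tau_\varphi(X)=\inf\left\{a\ge0:\ \E e^{\ip Xt}\le e^{\varphi(a|t|)}\text{ for all }t\in\R^n\right\}.$$
It is more convenient to work with tails.

\begin{definition}
The class $\X(\kappa)$ consists of the centered random vectors $X$ with
\begin{equation}\label{tail}
\PP\left(|\ip Xt|\ge\kappa u\right)\le2e^{-\varphi^*(u)}\qquad\text{for all }u>0\text{ and }|t|=1.
\end{equation}
We also admit the endpoint $\varphi^*(u)=|u|$, which gives the sub-exponential vectors.
\end{definition}

Apart from the first part of the next lemma, we use only that $\varphi^*$ is convex and strictly increasing on $[0,\infty)$, with $\varphi^*(0)=0$. Its inverse $h$ is then concave. Also $\varphi^*(bu)\ge b\varphi^*(u)$ for $b\ge1$, so that
\begin{equation}\label{range}
1/\varphi^*(1)\le n_\varphi\le\sqrt n/\varphi^*(1).
\end{equation}
For the same reason, (\ref{tail}) implies $\|\ip Xt\|_{L_p}\lesssim_\varphi\kappa p$ for $p\ge1$ and $|t|=1$.

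\begin{lemma}\label{equiv}
Let $X$ be centered.
\begin{enumerate}
\item Let $\varphi$ be an $N$-function as above. If $\tau_\varphi(X)\le\kappa$, then $X\in\X(\kappa)$. If $X\in\X(\kappa)$, then $\tau_\varphi(X)\lesssim_\varphi\kappa$.
\item If $\|\ip Xt\|_{L_p}\le Ah(p)$ for all even $p\ge2$ and $|t|=1$, then $X\in\X(5eA)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first claim is Chernoff's bound. For the second, let $\kappa=1$ and $\zeta=\ip Xt$ with $|t|=1$. By (\ref{tail}), $\E e^{\varphi^*(\zeta)/2}\le3$. Young's inequality gives $\log\E e^{s\zeta}\le\log3+\varphi(2s)/2$. Since $\zeta$ is centered and sub-exponential, also $\log\E e^{s\zeta}\lesssim_\varphi s^2$ for $|s|\le s_0(\varphi)$. By the $Q$-condition, $\log\E e^{s\zeta}\le C\varphi(2s)\le\varphi(2Cs)$ for all $s$.

(2) We may assume $\varphi^*(u)\ge1/2$. Let $p$ be the least even integer with $p\ge\varphi^*(u)$. Then $p\le5\varphi^*(u)$, so $h(p)\le5u$. Now apply Markov's inequality.
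\end{proof}

The number $n_\varphi$ arises from truncation.

\begin{lemma}\label{trunc}
Let $X\in\X(1)$, $m\ge1$ and $\ell=\log(8nm)$. There is a centered function $\widehat X$ of $X$ such that, for all $t$,
$$\log\E e^{\ip{\widehat X}t}\lesssim_\varphi\ell\,n_\varphi|t|^2,\qquad\|\ip{X-\widehat X}t\|_{L_2}\lesssim_\varphi(nm)^{-2}|t|.$$
\end{lemma}

\begin{proof}
By Minkowski's inequality, $\||X|\|_{L_p}\lesssim_\varphi p\sqrt n$ for $p\ge2$. Hence $\PP(|X|>R)\le(nm)^{-8}$ for $R=C(\varphi)\ell\sqrt n$. Let $\widehat X$ be $X1_{\{|X|\le R\}}$ minus its mean. The second estimate follows from the Cauchy--Schwarz inequality.

For $1\le u\le\sqrt n$ we have $\varphi^*(u)\ge u^2/n_\varphi$. For $\sqrt n<u\le R$, convexity gives
$$\varphi^*(u)\ge\frac u{\sqrt n}\varphi^*(\sqrt n)\ge\frac{u\sqrt n}{n_\varphi}\ge\frac{u^2}{C\ell n_\varphi}.$$
So the marginals of $X1_{\{|X|\le R\}}$ have sub-Gaussian tails with constant $\lesssim_\varphi\sqrt{\ell n_\varphi}$. Centering gives the first estimate.
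\end{proof}

\section{Gaussian comparison functionals}

We measure a random vector in two ways.

\begin{definition}
For a square integrable random vector $Z$ in $\R^n$, set
\begin{align*}
\sigma(Z)&=\sup_{|t|=1}\|\ip Zt\|_{L_2},\\
\g(Z)&=\inf\{a\ge0:\ \E F(Z)\le\E F(aG)\text{ for all convex }F:\R^n\to\R\}.
\end{align*}
\end{definition}

If $\g(Z)<\infty$, then $Z$ is centered and $\sigma(Z)\le\g(Z)$.

\begin{lemma}\label{basic}
Let $\rho$ be either $\sigma$ or $\g$.
\begin{enumerate}
\item $\rho(Z+Z')\le\rho(Z)+\rho(Z')$ for any joint law, and $\rho(BZ)\le\|B\|_{op}\rho(Z)$ for any matrix $B$.
\item Conditional expectations do not increase $\rho$.
\item $\rho(\sum Z_i)^2\le\sum\rho(Z_i)^2$ if the $Z_i$ are independent and centered.
\item $\E\|Z\|\le\min\{\g(Z),2\sqrt n\,\sigma(Z)\}\,\E\|G\|$ for every seminorm.
\item For centered $Z,Z'$ there are centered Gaussian vectors $N,N'$ with the same respective covariances and $\sigma(N-N')=\sigma(Z-Z')$.
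\end{enumerate}
\end{lemma}

\begin{proof}
For $\sigma$, parts (1)--(3) are clear, so consider $\g$. The vector $Z+Z'$ is a convex combination of $(a+a')Z/a$ and $(a+a')Z'/a'$. Also, $BG$ plus a suitable independent centered Gaussian vector has the law of $\|B\|_{op}G$. This gives (1). Part (2) is Jensen's inequality, and (3) follows by replacing the summands one at a time.

For (4), write $\|z\|=\sup_{t\in T}|\ip zt|$. Then use $\sup_T|t|\le2\E\|G\|$ and $\E|Z|\le\sqrt n\,\sigma(Z)$. For (5), give $(N,N')$ the joint covariance of $(Z,Z')$.
\end{proof}

We use two known theorems. The first strengthens the majorizing measure theorem; a short proof is in \cite{ST}.

\begin{theorem}[van Handel \cite{vH}]\label{vh}
If $\E e^{\ip Zt}\le e^{K^2|t|^2/2}$ for all $t\in\R^n$, then $\g(Z)\lesssim K$.
\end{theorem}

\begin{theorem}[Caffarelli \cite{Caf}]\label{caf}
If a probability measure $\nu$ has a log-concave density with respect to $\gamma$, then $\nu$ is the image of $\gamma$ under a $1$-Lipschitz map $T$ which is the gradient of a convex function. In particular, $\nabla T$ is symmetric and $0\preceq\nabla T\preceq I$ almost everywhere.
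\end{theorem}

The idea of the next lemma is from \cite{HST}. We include a proof.

\begin{lemma}\label{mix}
Let $X$ take finitely many values $x$, with probabilities $\mu_x>0$, and let $\g(X)<1$. There are probability measures $\nu_x=k_x\gamma$ such that $k_x$ is log-concave, $\nu_x$ has mean $x$, and $\sum_x\mu_x\nu_x=\gamma$.
\end{lemma}

\begin{proof}
For a family $a=(a_x)$ of affine functions on $\R^n$, put
$$\Psi(a)=\E\log\sum_x\mu_xe^{a_x(G)}-\sum_x\mu_xa_x(x).$$
Since $X$ is centered, adding the same affine function to every $a_x$ does not change $\Psi$. So we may restrict to the subspace $\sum_x\mu_xa_x=0$. Let $M=\max_xa_x$ and $\g(X)<b<1$. On this subspace,
$$\sum_x\mu_xa_x(x)=b\sum_x\mu_xa_x(x/b)\le b\,\E M(X/b)\le b\,\E M(G).$$
Hence $\Psi(a)\ge\log\min_x\mu_x+(1-b)\E M(G)$. On the subspace, $\E M(G)$ is continuous and positively homogeneous in $a$, and it is positive for $a\ne0$. So $\Psi$ attains its minimum.

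At a minimizer, put $k_x=e^{a_x}/\sum_{x'}\mu_{x'}e^{a_{x'}}$. These functions are log-concave and $\sum_x\mu_xk_x=1$. The first order conditions read $\E k_x(G)=1$ and $\E Gk_x(G)=x$.
\end{proof}

For $|\theta|\le1$, let $P_\theta f(y)=\E f(\theta y+\sqrt{1-\theta^2}\,G)$. This operator is self-adjoint on $L_2(\gamma)$ and multiplies the Hermite component of degree $j$ by $\theta^j$.

\begin{lemma}\label{maps}
In the setting of Lemma \ref{mix}, let $|\theta|\le1$ and let $G$ be independent of $X$. There are maps $T_{x,\theta}$ as in Theorem \ref{caf} such that:
\begin{enumerate}
\item $\E f(T_{x,\theta}(G))=\int P_\theta f\,d\nu_x$ for $f\in L_2(\gamma)$, and in particular $\E T_{x,\theta}(G)=\theta x$;
\item $T_{X,\theta}(G)$ is standard Gaussian;
\item $\E[I-\nabla T_{X,\theta}(G)]\preceq\theta^2\Cov(X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $P_\theta k_x$ is log-concave by Pr\'ekopa's theorem. Let $T_{x,\theta}$ map $\gamma$ to $(P_\theta k_x)\gamma$. Then (1) and (2) hold. By the Gaussian Poincar\'e inequality,
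$$\Cov(T_{x,\theta}(G))\preceq\E(\nabla T_{x,\theta}(G))^2\preceq\E\nabla T_{x,\theta}(G).$$
The law of total variance now gives $I\preceq\theta^2\Cov(X)+\E\nabla T_{X,\theta}(G)$.
\end{proof}

\section{Upper bounds and Gaussian approximation via random contractions}

In this section $S_m$ is the sum of $m$ independent copies of $X$, and $\ell=\log(8nm)$. The letter $N$ denotes a centered Gaussian vector with the covariance of $X$.

\begin{theorem}\label{sgclt}
Let $\sigma(X)\le1$ and $\g(X)\le K$, where $K\ge1$. If $m\ge K^2\ell^{36}$, then $S_m$ and $N$ can be coupled so that, for every seminorm,
$$\E\left\|\frac{S_m}{\sqrt m}-N\right\|\lesssim\left(\frac{K^2\ell^{36}}m\right)^{1/8}\E\|G\|.$$
\end{theorem}

\begin{theorem}\label{phiclt}
Let $X\in\X(\kappa)$. If $m\ge C(\varphi)\,n_\varphi\ell^{37}$, then $S_m$ and $N$ can be coupled so that, for every seminorm,
$$\E\left\|\frac{S_m}{\sqrt m}-N\right\|\lesssim_\varphi\kappa\left(\frac{n_\varphi\ell^{37}}m\right)^{1/8}\E\|G\|.$$
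\end{theorem}

\begin{corollary}\label{width}
Let $X\in\X(\kappa)$. For every $m\ge1$ and every seminorm,
$$\E\|S_m\|\lesssim_\varphi\kappa\left(\sqrt m+\sqrt{n_\varphi}\,\log^{19}n\right)\E\|G\|.$$
\end{corollary}

The proofs need one lemma and two propositions. The lemma gives signed measures that extract the linear term of a power series. This is M\'ela's device \cite{Mela}, which Pisier applied to $P_\theta$; see \cite{Pis}. We also need a bound on the second moment of the measure.

\begin{lemma}\label{mela}
Let $D\ge1$ be odd. There are finitely supported signed measures $\lambda_1$ on $[0,\frac12]$ and $\lambda_2$ on $[-\frac12,\frac12]$ with $\int p\,d\lambda_1=\int p\,d\lambda_2=p'(0)$ for all polynomials $p$ of degree at most $D$, and
$$\int d|\lambda_1|\le4D^2,\qquad\int d|\lambda_2|\le6D,\qquad\int\theta^2\,d|\lambda_2|\le\frac6D.$$
Consequently $|\int\theta^j\,d\lambda_i|\le3D^22^{-D}$ for $j>D$ and $i=1,2$.
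\end{lemma}

\begin{proof}
Markov's polynomial inequality gives $|p'(0)|\le4D^2\max_{[0,1/2]}|p|$. The Hahn--Banach and Carath\'eodory theorems then yield $\lambda_1$. In the same way, Bernstein's inequality yields a measure $\lambda_0$ on $[-\frac12,\frac12]$, of total variation at most $6D$, which represents $p'(0)$ up to degree $3D$.

Let $\mathcal T_D$ be the Chebyshev polynomial, and put $q(\theta)=(\mathcal T_D(\theta)/(D\theta))^2$. Since $\mathcal T_D(\sin a)=\pm\sin Da$, the polynomial $q$ is even, $q(0)=1$, and $0\le q\le\min\{1,(D\theta)^{-2}\}$ on $[-1,1]$. Take $\lambda_2=q\lambda_0$.
\end{proof}

The first proposition is the main step. In the quantity $\Lambda$ below, the factor $\sqrt m$ multiplies $\sigma(X)$ but not $\g(X)$.

\begin{proposition}\label{additive}
Let $\g(X)<\infty$, let $D\ge1$ be odd, and put $\Lambda=\sqrt m\,\sigma(X)+D\,\g(X)$. Then $S_m=S'+S''$, where $S'$ and $S''$ are centered functions of $X_1,\dots,X_m$ with
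$$\g(S')\lesssim D^2\Lambda,\qquad\sigma(S'')\lesssim D^22^{-D}\sqrt m\,\Lambda.$$
\end{proposition}

\begin{proof}
By scaling we may take $\Lambda=D/2$, so that
\begin{equation}\label{normal}
\g(X)\le\tfrac12,\qquad m\,\sigma(X)^2\le D^2/4.
\end{equation}
Replace $X$ by its conditional expectation given a fine finite partition of $\R^n$. This preserves (\ref{normal}) and changes $S_m$ by a vector with arbitrarily small $\sigma$. So we may assume that Lemmas \ref{mix} and \ref{maps} apply.

\emph{Step 1: one Gaussian vector for all summands.}
Let $\theta_1,\dots,\theta_m$ be i.i.d.\ and independent of the $X_i$. Their law is $|\lambda_2|/(6D)$, with the missing mass placed at $0$. Then $\E\theta_1^2\le D^{-2}$, and there is a function $s$ with values $\pm1$ such that
\begin{equation}\label{sign}
6D\,\E[s(\theta_1)u(\theta_1)]=\int u\,d\lambda_2\qquad\text{whenever }u(0)=0.
\end{equation}
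Put $\xi_i=(X_i,\theta_i)$. Take a standard Gaussian vector $G_m$ independent of all $\xi_i$, and define
$$G_{i-1}=T_{\xi_i}(G_i),\qquad i=m,\dots,1.$$
By Lemma \ref{maps}(2), each $G_i$ is standard Gaussian and independent of $\xi_1,\dots,\xi_i$.

Let $f_i(y)=\E\,T_{\xi_1}\circ\dots\circ T_{\xi_{i-1}}(y)$, with $f_1(y)=y$. Then $f_i(G_{i-1})=\E[G_0\mid G_{i-1}]$, so $f_i(G)$ is centered and $\sigma(f_i(G))\le1$. Since $(\xi_1,\dots,\xi_{i-1})$ is independent of $(\xi_i,G_{i-1})$, Lemma \ref{maps}(1) gives
\begin{equation}\label{first}
\E[G_0\mid\xi_i]=u_i(X_i,\theta_i),\qquad u_i(x,\theta):=\int P_\theta f_i\,d\nu_x.
\end{equation}
Note that $u_i(x,0)=0$ for all $x$, and $\E u_i(X,\theta)=0$ for all $\theta$.

\emph{Step 2: the linear part of $f_i$ is close to the identity.}
The first Hermite component of $f_i$ is $y\mapsto B_iy$, where $B_i=\E\,G_0G_{i-1}^{\mathsf T}$. We claim that
\begin{equation}\label{Bi}
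\|I-B_i\|_{op}\le\tfrac12.
\end{equation}
Put $J_l=\nabla T_{\xi_l}(G_l)$ and $\Delta_l=I-J_l$, so that $0\preceq\Delta_l\preceq I$. These derivatives exist almost surely, because $G_l$ is Gaussian and there are finitely many maps. Gaussian integration by parts and the chain rule give $B_i=\E J_1\cdots J_{i-1}$.

Fix unit vectors $a,b$, and put $a_0=a$ and $a_l=J_la_{l-1}$. Since $J_l^2\preceq J_l$,
$$\ip{\Delta_la_{l-1}}{a_{l-1}}\le|a_{l-1}|^2-|a_l|^2.$$
These terms therefore sum to at most $1$. By telescoping and the Cauchy--Schwarz inequality,
$$|\ip a{(I-J_1\cdots J_{i-1})b}|=\Big|\sum_{l<i}\ip{a_{l-1}}{\Delta_lb}\Big|\le\Big(\sum_{l<i}\ip{\Delta_lb}b\Big)^{1/2}.$$
By Lemma \ref{maps}(3) and (\ref{normal}), the last sum has expectation at most $mD^{-2}\sigma(X)^2\le1/4$. This proves (\ref{Bi}).

\emph{Step 3: removing interactions between summands.}
Let $F=\E[G_0\mid\xi_1,\dots,\xi_m]$, so that $\sigma(F)\le\g(F)\le1$. Write $F=\sum_{j=1}^mF_j$, where $F_j$ collects the terms of order $j$ in the Hoeffding decomposition. By (\ref{first}), $F_1=\sum_iu_i(X_i,\theta_i)$. For $0\le r\le1$,
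$$\sum_jr^jF_j=\sum_{A\subset\{1,\dots,m\}}r^{|A|}(1-r)^{m-|A|}\,\E[F\mid\xi_i,\ i\in A].$$
By Lemma \ref{basic}, this vector has $\g\le1$. Integrate in $r$ against $\lambda_1$ and call the result $V$. Since the $F_j$ are orthogonal, Lemma \ref{mela} gives
\begin{equation}\label{VV}
\g(V)\le4D^2,\qquad\sigma(F_1-V)\le3D^22^{-D}.
\end{equation}

\emph{Step 4: removing the nonlinear terms.}
Let $\mathcal F_\pm$ be the $\sigma$-field generated by all the $\theta_i$ and by those $X_i$ for which $s(\theta_i)=\pm1$. Define
$$\mathcal LZ=\E\big[\,\E[Z\mid\mathcal F_+]-\E[Z\mid\mathcal F_-]\ \big|\ X_1,\dots,X_m\big].$$
This linear operator at most doubles $\g$ and $\sigma$. Since $\E u_i(X,\theta)=0$,
$$\E[F_1\mid\mathcal F_+]-\E[F_1\mid\mathcal F_-]=\sum_is(\theta_i)u_i(X_i,\theta_i).$$
By Lemma \ref{mela}, $\int P_\theta f_i(y)\,d\lambda_2(\theta)=B_iy+r_i(y)$, where $r_i(G)$ is centered and $\sigma(r_i(G))\le3D^22^{-D}$. Hence (\ref{sign}) gives
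$$6D\,\mathcal LF_1=\sum_iB_iX_i+\sum_iR_i,\qquad R_i=\int r_i\,d\nu_{X_i}.$$
The $R_i$ are independent, and $R_i$ is distributed as a conditional expectation of $r_i(G)$. So $\sigma(\sum_iR_i)\le3D^22^{-D}\sqrt m$. With (\ref{VV}) and $U=6D\,\mathcal LV$, we obtain
$$\sum_iB_iX_i=U+U',\qquad\g(U)\lesssim D^3,\qquad\sigma(U')\lesssim D^32^{-D}\sqrt m.$$

Finally, average this identity over all permutations of $X_1,\dots,X_m$. Both bounds persist, and the left side becomes $\bar BS_m$ with $\bar B=m^{-1}\sum_iB_i$. By (\ref{Bi}), $\|\bar B^{-1}\|_{op}\le2$. Multiplying by $\bar B^{-1}$ completes the proof.
\end{proof}

The second proposition is a dimension-free central limit theorem in the functional $\sigma$. The first half of its proof uses the martingale embedding method of \cite{EMZ}.

\begin{proposition}\label{weak}
Let $\g(X)<\infty$ and let $k\ge1$ be an integer. There is a coupling with $\sigma(k^{-3/2}S_{k^3}-N)\lesssim\g(X)/\sqrt k$.
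\end{proposition}

\begin{proof}
Let $d(Z,Z')$ be the infimum of $\sigma(Z-Z')$ over all couplings. By gluing, $d$ satisfies the triangle inequality. It does not increase when the same independent vector is added to both arguments. By scaling and approximation, it suffices to prove $d(k^{-3/2}S_{k^3},N)\lesssim k^{-1/2}$ when $X$ is finitely valued and $\g(X)\le1/2$. Put $\Sigma=\Cov(X)\preceq I/4$ and $T_x=T_{x,1}$.

Take independent Brownian motions $W^i$, $i\le k^2$, independent of the $X_i$. The vectors $T_{X_i}(W^i_1)$ are i.i.d.\ standard Gaussian. By the Clark--Ocone formula,
$$T_{X_i}(W^i_1)=X_i+\int_0^1\Gamma_i(s)\,dW^i_s,\qquad\Gamma_i(s)=\E[\nabla T_{X_i}(W^i_1)\mid X_i,W^i_s].$$
Here $0\preceq\Gamma_i(s)\preceq I$, and $\E\Gamma_i(s)\succeq\frac34I$ by Lemma \ref{maps}(3). Set
$$A_s=k^{-2}\sum_i\Gamma_i(s)^2,\qquad Q_s=\E A_s\succeq(\E\Gamma_1(s))^2\succeq\tfrac9{16}I.$$
On an enlarged space, $k^{-1}\sum_i\int_0^1\Gamma_i\,dW^i=\int_0^1A_s^{1/2}\,dW_s$. Here $W$ is a Brownian motion for a filtration in which the $X_i$ are known at time $0$, so it is independent of them. Hence $\int_0^1Q_s^{1/2}\,dW_s$ is Gaussian and independent of the $X_i$. Its covariance is $\int_0^1Q_s\,ds=I-\Sigma$.

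By independence, $\E|(A_s-Q_s)b|^2\le|b|^2/k^2$ for each fixed $b$. Moreover,
$$A_s^{1/2}-Q_s^{1/2}=\int_0^\infty e^{-vA_s^{1/2}}(A_s-Q_s)e^{-vQ_s^{1/2}}\,dv,$$
as one sees by differentiating $e^{-vA_s^{1/2}}(A_s^{1/2}-Q_s^{1/2})e^{-vQ_s^{1/2}}$ in $v$. Since $Q_s$ is deterministic, it follows that $\E|(A_s^{1/2}-Q_s^{1/2})b|^2\le4|b|^2/k^2$.

Let $Z=S_{k^2}/k$. By It\^o's isometry, $d(Z+\int_0^1Q_s^{1/2}dW_s,\,G)\le2/k$. From now on, the terms of each sum are independent. Adding $N$ to both arguments gives
$$d(Z+G,\ N+G)\le2/k.$$
Take $k$ copies $Z_j$ of $Z$, and replace them one at a time by copies of $N$, keeping the same $G$. This gives $d(\sum_jZ_j+G,\sqrt k\,N+G)\le2$. Therefore $d(\sum_jZ_j,\sqrt k\,N)\le4$. Divide by $\sqrt k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sgclt}]
We sum in three stages. The first reduces $\g$ to a power of $\ell$. The second makes the distance to a Gaussian vector small in $\sigma$. The third makes it small in every norm.

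Put $\delta=(K^2\ell^{36}/m)^{1/8}$, so that $\ell^4m^{-1/8}\le\delta\le1$. Let $D$ be the least odd integer with $D\ge4\ell$. For a sum of $r\le m$ i.i.d.\ vectors, Proposition \ref{additive} gives
\begin{equation}\label{use}
\g(S')\lesssim\ell^2\Lambda,\qquad\sigma(S'')\lesssim(nm)^{-2}\Lambda.
\end{equation}
Set $m_1=\lceil K^2\ell^2\rceil$, $k=\lceil\ell^8\delta^{-2}\rceil$ and $b=m_1k^3$. Then
\begin{equation}\label{block}
b\le16K^2\ell^{26}\delta^{-6}=16\,\delta^2\ell^{-10}m<m.
\end{equation}

First, (\ref{use}) gives $S_{m_1}/\sqrt{m_1}=Z'+Z''$ with $\g(Z')\lesssim\ell^2$ and $\sigma(Z'')\lesssim(nm)^{-2}$. Adding $k^3$ independent copies, we get
\begin{equation}\label{YY}
S_b/\sqrt b=Y'+Y'',\qquad\g(Y')\lesssim\ell^2,\qquad\sigma(Y'')\lesssim(nm)^{-2}.
\end{equation}

Second, apply Proposition \ref{weak} to $Z'$, and use Lemma \ref{basic}(5) to pass from $\Cov(Z')$ to $\Cov(X)$. By gluing, $N$ can be defined jointly with $X_1,\dots,X_b$ so that
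$$\sigma(Y'-N)\lesssim\ell^2k^{-1/2}+(nm)^{-2}\lesssim\delta\ell^{-2},\qquad\g(Y'-N)\lesssim\ell^2.$$

Third, let $r=\lfloor m/b\rfloor$ and repeat this construction independently on $r$ blocks. For the vectors $Y_j'-N_j$ we have $\Lambda\lesssim\sqrt r\,\delta\ell^{-2}+\ell^3$. By (\ref{use}), (\ref{block}) and Lemma \ref{basic},
$$\E\Big\|S_{rb}-\sqrt b\sum_{j\le r}N_j\Big\|\lesssim\sqrt b\left(\delta\sqrt r+\ell^5+\sqrt{nr}\,(nm)^{-2}\right)\E\|G\|\lesssim\delta\sqrt m\,\E\|G\|.$$

Fewer than $b$ summands remain. By Jensen's inequality and (\ref{YY}), the expected norm of their sum is at most $\E\|S_b\|\lesssim\sqrt b\,\ell^2\,\E\|G\|\lesssim\delta\sqrt m\,\E\|G\|$. The same bound holds for an independent Gaussian vector with covariance $(m-rb)\Cov(X)$, which completes the Gaussian sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{phiclt}]
Let $\kappa=1$ and take $\widehat X$ from Lemma \ref{trunc}. Then $\sigma(\widehat X)\lesssim_\varphi1$, and $\g(\widehat X)\lesssim_\varphi\sqrt{\ell n_\varphi}$ by Theorem \ref{vh}. Apply Theorem \ref{sgclt} to a constant multiple of $\widehat X$. By Lemma \ref{basic}(3)--(5), replacing $\widehat X$ by $X$, both in the sum and in the covariance, adds an error $\lesssim_\varphi\sqrt n\,(nm)^{-2}\E\|G\|$. This is absorbed in the stated bound.
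\end{proof}

\begin{proof}[Proof of Corollary \ref{width}]
By (\ref{range}), there is an integer $m_0\lesssim_\varphi n_\varphi\log^{37}n$ such that Theorem \ref{phiclt} applies to all $m\ge m_0$. For these $m$ it gives $\E\|S_m\|\lesssim_\varphi\kappa\sqrt m\,\E\|G\|$, since $\g(N)=\sigma(X)\lesssim_\varphi\kappa$. For $m<m_0$, use $\E\|S_m\|\le\E\|S_{m_0}\|$.
\end{proof}

\section{Applications and Examples}

\subsection{Convex signal recovery: a sufficient number of measurements}

For a cone $\mathbf C\subset\R^n$ containing a nonzero vector, put
$$w(\mathbf C)=\E\sup_{t\in\mathbf C,\,|t|=1}\ip Gt,\qquad\lambda_{\min}(\Phi;\mathbf C)=\inf_{t\in\mathbf C,\,|t|=1}|\Phi t|.$$
The descent cone $\mathcal D(f,x^*)$ is the set of $v$ such that $f(x^*+sv)\le f(x^*)$ for some $s>0$. We use Mendelson's small ball method \cite{Men} in the following form.

\begin{proposition}[{\cite[Proposition 5.1]{Tro}}]\label{small}
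Let $T\subset\R^n$ and $a,s>0$, and let $\varepsilon_i$ be independent random signs, independent of the $X_i$. With probability at least $1-e^{-s^2/2}$,
$$\inf_{t\in T}|\Phi t|\ge a\sqrt m\,\inf_{t\in T}\PP(|\ip Xt|\ge2a)-\frac2{\sqrt m}\,\E\sup_{t\in T}\sum_{i\le m}\varepsilon_i\ip{X_i}t-as.$$
\end{proposition}

\begin{theorem}\label{upper}
Let $X\in\X(\kappa)$ satisfy $\E|\ip Xt|\ge\alpha>0$ for all $|t|=1$. There are $C,c>0$, depending only on $\varphi$ and $\kappa/\alpha$, with the following property. Let $\mathbf C$ be any cone, let $w\ge\max\{1,w(\mathbf C)\}$, and let
$$m\ge C\left(w^2+w\sqrt{n_\varphi}\,\log^{19}n\right).$$
Then $\lambda_{\min}(\Phi;\mathbf C)\ge c\alpha\sqrt m$ with probability at least $1-e^{-cm}$. If $\mathbf C=\mathcal D(f,x^*)$, then on this event every solution $\hat x$ of (\ref{program}) satisfies
$$|\hat x-x^*|\le\frac{2\eta}{c\alpha\sqrt m}.$$
\end{theorem}

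\begin{proof}
Let $T$ be the set of unit vectors in $\mathbf C$, and put $\|x\|=\sup_T|\ip xt|$. Then $\E\|G\|\le1+2w(\mathbf C)\le3w$. By the Paley--Zygmund inequality, $\PP(|\ip Xt|\ge\alpha/2)\ge q$ for $|t|=1$, where $q=c(\varphi)\alpha^2/\kappa^2$. Since $\varepsilon_iX_i\in\X(\kappa)$, Corollary \ref{width} gives
$$\E\Big\|\sum_{i\le m}\varepsilon_iX_i\Big\|\lesssim_\varphi\kappa w\left(\sqrt m+\sqrt{n_\varphi}\log^{19}n\right)\le\kappa m\,(C^{-1/2}+C^{-1}).$$
For large $C$, the left side is at most $\alpha qm/32$. Proposition \ref{small} with $a=\alpha/4$ and $s=q\sqrt m/2$ gives $\lambda_{\min}(\Phi;\mathbf C)\ge\alpha q\sqrt m/16$. For the last claim, note that $\hat x-x^*\in\mathcal D(f,x^*)$ and $|\Phi(\hat x-x^*)|\le2\eta$.
\end{proof}

\begin{remark}
If $X$ is isotropic, H\"older's inequality shows that the hypothesis holds with $\alpha=c(\varphi)\kappa^{-2}$. This gives the upper bound in (\ref{main}).
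\end{remark}

\subsection{Convex signal recovery: a necessary number of measurements}

In this subsection we assume
\begin{equation}\label{heavy}
\sup_{u\ge1}\varphi^*(u)/u^2<\infty.
\end{equation}
Then $\sqrt p\lesssim_\varphi h(p)$ for $p\ge1$, so $G\in\X(\kappa)$ for some $\kappa=\kappa(\varphi)$.

\begin{theorem}\label{lower}
Assume (\ref{heavy}). There are $\kappa,c>0$, depending only on $\varphi$, such that the following holds whenever $4\le w\le\sqrt n$. There are an isotropic $X\in\X(\kappa)$, a norm $f$ on $\R^n$ and a unit vector $x^*$ with $w(\mathcal D(f,x^*))\le w$, such that for every
$$m\le c\left(w^2+w\sqrt{n_\varphi}\right),$$
with probability at least $9/10$, all solutions $\hat x$ of (\ref{program}) with $\eta=0$ satisfy $|\hat x-x^*|\ge1/2$.
\end{theorem}

As in \cite{FXZT,Zhao}, the obstruction lies in a narrow cone. Here it must also be compatible with (\ref{tail}) in every direction. We achieve this with a law on about $e^{2\varphi^*(u)}$ points in dimension about $u^2$.

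\begin{lemma}\label{atoms}
Assume (\ref{heavy}). There are $C_1,c_1,\kappa>0$, depending only on $\varphi$, with the following property. If $n_\varphi\ge C_1$, there is an isotropic $X=(\varepsilon,V)\in\X(\kappa)$, where $\varepsilon$ is a sign and $V\in\R^{n-1}$, such that for each $1\le m\le c_1n_\varphi$ some finite symmetric set $\mathcal Z\subset\R^{n-1}$ satisfies:
\begin{enumerate}
\item $\E\max_{z\in\mathcal Z}\ip Gz\lesssim_\varphi m/\sqrt{n_\varphi}$, with $G$ standard Gaussian in $\R^{n-1}$;
\item with probability at least $9/10$, for every $s\in\{\pm1\}^m$ there is $z\in\mathcal Z$ with $\ip{V_i}z=s_i$ for all $i\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $u\in[1,\sqrt n]$ with $n_\varphi=u^2/H$, where $H=\varphi^*(u)\ge\varphi^*(1)u$. Then $n_\varphi\lesssim_\varphi u$, so $u$ and $H$ are large when $C_1$ is large. Put $d=\lfloor u^2\rfloor-1$ and $M=\lceil e^{2H}\rceil$.

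Let $y_1,\dots,y_M$ be independent and uniform on $\{\pm1\}^d$, and put $R_p=M^{-1}\sum_jy_j^{\otimes p}-\E y_1^{\otimes p}$. Then $\E\|R_p\|_{HS}^2\le d^p/M$. Since $\sum_{p\ge2}2^{-p}<1$, we can fix the points so that
$$\|R_p\|_{HS}\le(2d)^{p/2}e^{-H}\qquad\text{for all }p\ge2.$$
Let $Y_0=y_J$, with $J$ uniform on $\{1,\dots,M\}$. For even $p$ and $|t|=1$, Khintchine's inequality gives
$$\|\ip{Y_0}t\|_{L_p}\le\sqrt p+\sqrt2\,ue^{-H/p}\lesssim_\varphi h(p).$$
In the last step we used $ue^{-H/p}\le h(H)\min\{1,p/H\}\le h(p)$, which holds because $h$ is concave and increasing.

Also $\|R_2\|_{op}\le2de^{-H}\le1/2$. Hence $Y=(I+R_2)^{-1/2}Y_0$ satisfies $\E YY^{\mathsf T}=I$ and $|Y|^2\ge2d/3$, and it obeys the same moment bounds. Let $V=(\varepsilon'Y,G')$, where $G'$ is standard Gaussian in $\R^{n-d-1}$ and $\varepsilon,\varepsilon'$ are random signs, all independent. Then $X=(\varepsilon,V)$ is isotropic, and $X\in\X(\kappa)$ by Lemma \ref{equiv}(2).

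Consider the Gram matrix of $m$ independent copies $Y_i$ of $Y$. The squared Hilbert--Schmidt norm of its off-diagonal part has mean at most $m^2d$. So with probability at least $1-9m^2/d$, that norm is at most $d/3$ and the Gram matrix is $\succeq(d/3)I$. This probability exceeds $9/10$ if $c_1$ is small. On this event, each system $\ip{Y_i}z=\pm1$, $i\le m$, has a least norm solution with $|z|^2\le3m/d$.

Let $\mathcal Z\subset\R^d\subset\R^{n-1}$ consist of these solutions, for all signs and all $m$-tuples of values of $Y$ whose Gram matrix is $\succeq(d/3)I$. Then (2) holds. Since $\mathcal Z$ has at most $(2M)^m$ elements,
$$\E\max_{z\in\mathcal Z}\ip Gz\le\sqrt{3m/d}\,\sqrt{2m\log(2M)}\lesssim_\varphi m\sqrt{H/u^2}=m/\sqrt{n_\varphi}.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $x^*=e_1$. In both cases below, $f(x^*)=1$ and $f(x)\ge|x_1|$. So it suffices to find $x$ with $\Phi x=\Phi x^*$ and $f(x)\le1/2$. Such a point stays feasible when rows are deleted.

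\emph{Case 1: $w^2\ge n_\varphi$ or $n_\varphi<C_1$.} Here $w\sqrt{n_\varphi}\lesssim_\varphi w^2$. Let $X=G$, and let $P$ be the projection onto the first $k=\lfloor(w-1)^2\rfloor$ coordinates. Put $f(x)=|Px|+\sqrt n\,|x-Px|$. A unit vector $v\in\mathcal D(f,x^*)$ satisfies $|v-Pv|\le n^{-1/2}$, so the width is at most $\sqrt k+1\le w$.

Let $m\le k/40$, and let $x$ be the projection of $e_1$ onto the span of $PX_1,\dots,PX_m$. Then $\Phi x=\Phi x^*$ and $\E f(x)^2=m/k$. Hence $f(x)\le1/2$ with probability at least $9/10$.

\emph{Case 2: $w^2<n_\varphi$ and $n_\varphi\ge C_1$.} Let $m=\lfloor c_2w\sqrt{n_\varphi}\rfloor$, where $c_2\le c_1$ is small. We may assume $m\ge1$. Take $X$ and $\mathcal Z$ from Lemma \ref{atoms}. Let $B\subset\R^{n-1}$ be the convex hull of $\mathcal Z$ and the Euclidean ball of radius $n^{-1/2}$, and let $\|\cdot\|_B$ be the norm with unit ball $B$. For $x=(x_1,x')$, put
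$$f(x)=|x_1|+\tfrac12\|x'\|_B.$$
A unit vector $v=(v_1,v')$ in $\mathcal D(f,x^*)$ satisfies $\|v'\|_B\le2|v_1|\le2$. By Lemma \ref{atoms}(1),
$$w(\mathcal D(f,x^*))\le1+2\left(1+C(\varphi)\,m/\sqrt{n_\varphi}\right)\le3+2C(\varphi)c_2w\le w,$$
if $c_2$ is small enough. By Lemma \ref{atoms}(2), with probability at least $9/10$ some $z\in\mathcal Z$ satisfies $\ip{V_i}z=\varepsilon_i$ for all $i$. Then $x=(0,z)$ has $\Phi x=\Phi x^*$ and $f(x)\le1/2$. Since $w^2<w\sqrt{n_\varphi}$, this proves the claim for $c\le c_2/2$.
\end{proof}

\begin{remark}
Under (\ref{heavy}), the sample size in Theorem \ref{phiclt} is also optimal up to logarithms. In Lemma \ref{atoms}, put $\|x\|=\max_{z\in\mathcal Z}|\ip{x'}z|$. Then $\|S_m\|\ge m$ with probability at least $9/10$. So for $n_\varphi\ge C_1$ and $m\le c_1n_\varphi$,
$$\E\|S_m/\sqrt m\|\ge c(\varphi)\sqrt{n_\varphi/m}\;\E\|G\|.$$
\end{remark}

\subsection{Weibull-type tails}

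Suppose that $\varphi^*(u)$ is comparable to $u^a$ for $u\ge1$, where $1\le a\le2$. Then $n_\varphi$ is comparable to $n^{1-a/2}$. By (\ref{main}), for $4\le w\le\sqrt n$ the worst-case number of measurements is
$$w^2+w\,n^{(2-a)/4},$$
up to constants and a factor $\log^{19}n$ in the second term. In particular, $O(w^2)$ isotropic sub-exponential measurements suffice for every convex regularizer once $w^2\ge\sqrt n\log^{38}n$. On the other hand, a descent cone of bounded width can require order $n^{1/4}$ such measurements.

\section{Discussions}

The tail function enters the upper bound only through the single number $n_\varphi$, and the term $w^2$ carries no logarithm. The two sides of (\ref{main}) agree up to constants when $w^2\ge n_\varphi\log^{38}n$. Below this range they may differ by a factor $\log^{19}n$. We have not optimized this exponent, and we do not know whether the logarithm can be removed for $\varphi^*(u)=|u|^a$ with $1\le a<2$.

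The lower bound concerns the worst cone of a given width, so particular regularizers may need fewer measurements. Finally, Theorem \ref{phiclt} identifies the expected supremum of a linear empirical process to first order. The small ball method then loses a constant factor, so our results do not locate the exact phase transition of (\ref{program}).

\end{document}
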